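# The dynamic order of neighbourhood conditions for tree networks with link uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a tree network of linear time-invariant agents, the monolithic integral quadratic constraint (IQC) for robustness to link uncertainty can be split into neighbourhood conditions without loss. The main result concerns the dynamic order (McMillan degree) that such conditions require. Consider trees of maximum degree three, agents of order at most two, and the standard multiplier for a uniform gain bound on the link uncertainty. If the monolithic IQC holds for the bound $\delta_*\le1$, then the worst-case order needed to certify $\delta<\delta_*$ is $\exp\Theta((\delta_*^2-\delta^2)^{-1/2})$ as $\delta_*^2-\delta^2\to0$. Worst-case conservativeness therefore decays only as $1/\log^2q$ with the order $q$. A second lower bound allows any rational agent-wise multipliers that cover gain-bounded dynamic links. For each $\delta>0$, there are such trees with $n$ agents and $\delta_*=1/(4\log_2n)$ for which certifying $\delta$ takes a neighbourhood condition, or a multiplier, of order $\Omega(n)$.

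## I. Introduction

Decentralized stability conditions are meant to replace one large computation by many small ones. For networks with uncertain links, Mariano and Cantoni decompose a monolithic IQC [3] over links [2] and over neighbourhoods [1], building on [4]; see also [5] for larger partitions. In [1], each condition becomes a linear matrix inequality (LMI) through the Kalman–Yakubovich–Popov (KYP) lemma [6]. The general decomposition [1, Lem. 3] contains free operators, and alternatives to the selection made there are left for future work.

This paper examines how much any selection can achieve while the LMIs stay small. Trees, such as the path in the example of [1], appear to be the most favourable case. Their monolithic IQC has a chordal sparsity pattern, so at each frequency it splits over neighbourhoods without loss [7]. Chordal splitting is applied on a frequency grid in [8]. The size of a KYP LMI, however, depends on the order of the splitting as a rational function of frequency.

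The main contribution is to determine this order, up to a constant factor in the exponent, for trees of maximum degree three with agents of order at most two and the uniform gain-bound multiplier. Let the monolithic IQC hold for the gain bound $\delta_*\le1$, and let $\Gamma:=(\delta_*^2-\delta^2)^{-1/2}\ge18$. The worst-case order $q$ of neighbourhood conditions for the bound $\delta$ satisfies
$$\Gamma/3-5\;\le\;\log_2q\;\le\;4.5\,\Gamma+7 .$$
In the examples, one neighbourhood condition has order proportional to that of the whole network. Enlarging the neighbourhoods does not remove the exponential growth in LMI size. When $\delta_*$ is of order $1/\log n$, the obstruction persists for every $\delta>0$ and for all rational agent-wise multipliers that cover gain-bounded dynamic links.

Several earlier results are related. Static neutral supply rates are used in [10], and on acyclic graphs they are tied to additive Lyapunov functions in [11]. It is shown in [9] that chordal decomposition of a polynomial matrix can require a denominator. Conservativeness caused by limited reporting of model data is studied in [12]. To the author's knowledge, none of these relates the order of a decomposition to the robustness margin. The upper bound below adapts IMS localization [13], and a final corollary uses the standard fooling set for disjointness [14].

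Section II collects notation. Section III describes the model and its certificates, and gives the upper bound. The lower bounds are in Section IV, and Section V concludes.

## II. Preliminaries

### A. Basic notation

The imaginary unit is $\mathrm j$, and $\mathbf 1$ is a vector of ones. For a square matrix $W$, write $W[z]:=z^*Wz$. A binary word $w$, possibly empty, has length $|w|$ and letters $w_t$. Its one-letter extensions are $w0$ and $w1$. Every word is a prefix of itself.

### B. Signals and systems

The McMillan degree of a proper rational matrix is denoted by $\deg$. It bounds the number of poles, and it is subadditive under sums and products. It does not increase on taking the Schur complement of a block that is invertible at infinity.

A *form* is a proper real-rational matrix $\Theta$ that is finite and Hermitian on the imaginary axis. Its poles are symmetric about both axes. Its *support* is the index set of its non-zero rows. Inequalities between forms hold at every $\mathrm j\omega$, $\omega\in[0,\infty]$, and this argument is often suppressed. Up to a factor of two, the KYP LMI for $\Theta\succeq0$ has dimension $\deg\Theta+|\operatorname{supp}\Theta|$.

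**Lemma 1.** *For all $n$ and $C$, there exists $C'$ with the following property. Let $x$ be a scalar rational function of degree at most $n$, bounded by $C$ on the imaginary axis, with no pole in $|s-\mathrm j\omega_0|<h$. Then*
$$|x(\mathrm j\omega)-x(\mathrm j\omega_0)|\le C'|\omega-\omega_0|/h\quad\text{for }|\omega-\omega_0|\le h/2 .$$

*Proof.* See Appendix. ∎

### C. Graphs

All graphs are rooted trees. Vertex $i$ has depth $|i|$, neighbour set $\mathcal N_i$, and degree $m_i$. The subtree formed by $i$ and its descendants is $\mathcal T_i$. The edges of $\mathcal T_i$, and its vertices other than $i$, are said to be *below* $i$.

## III. Networked system model and decentralized certificates

The model of [1] is considered with stable real-rational agents $H_i$. Agent $i$ receives $z_{ij}$ from $j\in\mathcal N_i$ and produces the scalar output $y_i=H_iz_i$, where $z_i:=(z_{ij})_j$. Each edge $\{i,j\}$ thus carries two coordinates of $z$, namely $z_{ij}$ and $z_{ji}$. The projection onto $z_i$ is $C_i$.

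The deviation from an ideal link is
$$u_{ji}:=z_{ji}-y_i ,$$
and the uncertain links impose $u_{ji}=\Delta_{ji}(y_i)$. Let $M$ be the transfer matrix from $z$ to $u$. The network is *nominally stable* if $M^{-1}$ is stable, which is Assumption 1 of [1].

Given forms $\Phi_i$ as multipliers, define
$$F_i[z]:=-\Phi_i\big[(y_i,(u_{ji})_{j\in\mathcal N_i})\big],\qquad F:=\sum_iF_i .$$
Then $F_i$ is supported on the edges at $i$, and $\deg F_i\le2\deg H_i+\deg\Phi_i$. The monolithic IQC of [1] is $F\succ0$. With nominal stability and well-posedness, it implies robust stability for the links that the multipliers describe.

For the gain bound $\|\Delta_{ji}\|\le\delta$, the standard multiplier $\Phi_i=\operatorname{diag}(m_i\delta^2,-I)$ gives
$$F_i^\delta[z]:=\sum_{j\in\mathcal N_i}\big(|u_{ji}|^2-\delta^2|y_i|^2\big),\qquad F^\delta:=\sum_iF^\delta_i .$$
More generally, multipliers are called *$\delta$-valid* if $\Phi_i(\mathrm j\omega)[(1,\Delta\mathbf 1)]\ge0$ for all $i$, all $\omega>0$, and all complex $|\Delta|\le\delta$. Any such $\Delta$ is the value at $\mathrm j\omega$ of a stable real-rational function of constant modulus $|\Delta|$ on the axis. So multipliers that cover all linear time-invariant links with gain bound $\delta$ are $\delta$-valid.

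**Definition 1.** A *certificate* for $F$ is a finite family of forms $\Theta_a$, called terms, such that
$$\sum_a\Theta_a=F,\qquad\Theta_a\succeq W_a,$$
for constant matrices $W_a\succeq0$ with $\sum_aW_a\succ0$. Its *order* is $\max_a\deg\Theta_a$. A *neighbourhood certificate* has one term per agent, supported on the edges at that agent.

Up to sign, rational solutions of the conditions in [1, Lem. 3] give a certificate when the three network-wide inequalities there hold as identities. That is the case in [1, Prop. 1]. Any slack in those inequalities has to be verified as well, and then counts as further terms.

Fix an edge $\{c,o\}$, with $o$ the parent of $c$. Partition the coordinates into $\mathcal I_0$ (this edge), $\mathcal I_-$ (the edges below $c$), and $\mathcal I_+$ (the rest). Let $F_-:=\sum_{i\in\mathcal T_c}F_i$ and $F_+:=F-F_-$.

A term *crosses* the edge if its support lies in neither $\mathcal I_-$ nor $\mathcal I_+$. Let $\Theta_-$, $\Theta_+$, and $\Theta_\times$ be the sums of the three kinds of term, and define $W_-$, $W_+$, and $W_\times$ likewise. The cost of the certificate at the edge is measured by
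$$q_\times:=\sum_{a\text{ crossing}}\deg\Theta_a,\qquad k_\times:=\sum_{a\text{ crossing}}|\operatorname{supp}\Theta_a| .$$

**Lemma 2.** *Let $\Pi$ be the projection onto $\mathcal I_0\cup\mathcal I_+$. For every certificate, the form $\Lambda:=F_+-\Theta_+$ satisfies*
$$\Lambda=\Pi(\Theta_\times-F_c)\Pi,\qquad F_-+\Lambda\succeq W_-+W_\times,\qquad F_+-\Lambda\succeq W_+ .$$

*Proof.* The inequalities follow from $F_-+\Lambda=\Theta_-+\Theta_\times$ and $F_+-\Lambda=\Theta_+$. For the identity, note that $\Lambda=\Pi\Lambda\Pi$, $\Pi\Theta_-\Pi=0$, and $\Pi F_-\Pi=\Pi F_c\Pi$. ∎

The next result shows that giving up some margin makes the order independent of the number of agents.

**Proposition 1.** *Consider a tree of maximum degree $d$, with $\deg H_i\le\nu$ and $F^{\delta_*}\succ0$. Given $0<\delta<\delta_*$, let*
$$K:=\Big\lceil\frac\pi2\sqrt{\frac{1+\delta}{\delta_*^2-\delta^2}}\,\Big\rceil ,$$
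*and let $V$ be the largest number of agents within distance $2K-2$ of one agent. Then $F^\delta$ has a neighbourhood certificate of order at most $2\nu+4d\nu V$.*

*Proof.* For integers $a,t\ge0$, let $\chi_a(t):=\cos\frac{\pi(t-aK)}{2K}$ if $|t-aK|<K$, and $\chi_a(t):=0$ otherwise. On $[aK,(a+1)K]$, only $\chi_a$ and $\chi_{a+1}$ can be non-zero, and they are the cosine and sine of the same angle. Hence
$$\sum_a\chi_a(t)^2=1,\qquad\sum_a\chi_a(t)\chi_a(t+1)=\cos\tfrac\pi{2K}=:1-\theta .$$
The choice of $K$ gives $2\theta(1+\delta)\le\delta_*^2-\delta^2$.

Let $D_a:=\sum_i\chi_a(|i|)C_i$ and $\mu:=1+\theta/\delta$. Replacing $z$ by $D_az$ multiplies $y_i$ by $\chi_a(|i|)$. Therefore
$$\sum_aF_i^{\delta_*}[D_az]=F_i^{\delta_*}[z]+2\theta\sum_{j\in\mathcal N_i}\operatorname{Re}\bar z_{ji}y_i ,$$
and completing the square yields
$$\mu F_i^\delta[z]-\sum_aF_i^{\delta_*}[D_az]=\sum_{j\in\mathcal N_i}\Big(\frac\theta\delta|u_{ji}-\delta y_i|^2+\big(\delta_*^2-\delta^2-2\theta(1+\delta)\big)|y_i|^2\Big)\ge0 .\tag{1}$$

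Choose $\epsilon>0$ so that the forms $E_i:=F_i^{\delta_*}-\epsilon C_i$ have a positive definite sum. Let $\mathcal Z_a$ be the subspace on which $z_k=0$ whenever $|k|\ge(a+1)K$. It contains the range of $D_a$.

For $z\in\mathcal Z_a$ and non-root $i$, let $S_{i,a}[z]$ be the minimum of $\sum_{k\in\mathcal T_i}E_k[\tilde z]$ over those $\tilde z\in\mathcal Z_a$ that agree with $z$ on the edge from $i$ to its parent. The block being eliminated is a principal submatrix of $\sum_kE_k\succ0$. So $S_{i,a}$ is a Schur complement, and it is a form supported on that edge. At the root, set $S_{i,a}:=0$. Choosing minimizers independently in the subtrees of the children of $i$ shows that
$$E_i[z]+\sum_{k\text{ child of }i}S_{k,a}[z]-S_{i,a}[z]\ge0,\qquad z\in\mathcal Z_a .\tag{2}$$

Now define
$$\Lambda_i:=\mu^{-1}\sum_aD_aS_{i,a}D_a,\qquad\Theta_i:=F_i^\delta+\sum_{k\text{ child of }i}\Lambda_k-\Lambda_i .$$
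The forms $\Theta_i$ have the required supports and sum to $F^\delta$. Evaluating (2) at $D_az$, summing over $a$, and using (1) gives $\Theta_i\succeq(\epsilon/\mu)C_i$.

At most two values of $a$ contribute to $\Lambda_i$, and both satisfy $|i|>(a-1)K$. The form $S_{i,a}$ involves $H_k$ only for $k\in\mathcal T_i$ with $|k|<(a+1)K$, and there are at most $V$ such agents. Thus $\deg\Lambda_i\le4\nu V$, and the bound follows. ∎

In the notation of [1, Lem. 3], this certificate is the selection
$$W_i=C_i,\quad X_i=C_i\Xi_1+\Lambda_i-\sum_{k\text{ child of }i}\Lambda_k,\quad Y_i=C_i\Xi_2,\quad Z_i=C_i\Xi_3 .$$
It differs from [1, Prop. 1] even without the $\Lambda_i$. There, the $i$-th condition is affine in each $z_{jl}$ with $j\in\mathcal N_i$ and $l\ne i$, so the conditions can all hold only if $\Xi_2$ is diagonal.

## IV. Main result: Lower bounds on the order

The networks below are trees of band-pass agents. In each of $n/8$ frequency bands, only one leaf-to-leaf path responds. One end of that path supplies energy and the other absorbs it, and the two roles alternate from band to band. The path has length $O(\log n)$, so little margin is lost along it. Every certificate, however, must follow the alternation at the centre of the tree.

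Fix an even $r\ge4$, and let $n:=2^{r+2}$. The *core* agents are a root $o$ and the pairs $(\pm,w)$ with $|w|\le r-1$. The children of $o$ are $(\pm,\emptyset)$, and those of $(\pm,w)$ are $(\pm,w0)$ and $(\pm,w1)$. The root has the empty word and position $0$. Agent $(\pm,w)$ has word $w$ and position $\pm(|w|+1)$.

To each core leaf, attach one *tip* agent and one *idle* agent. Attach one more idle agent to $o$. There are then $n$ agents, and each core agent has three neighbours. The distinguished edge is $\{c,o\}$, with $c:=(-,\emptyset)$.

Given $0<\eta\le1/2$, define
$$\lambda_w:=1+\sum_{t=1}^{|w|}w_t\eta^{2t},\qquad\omega_w:=\sqrt{\lambda_w},\qquad b_w(s):=\frac{\eta^{2|w|+1}s}{s^2+\eta^{2|w|+1}s+\lambda_w}.$$
For a core agent $i$ and a core neighbour $j$, let $\kappa_{ij}=-\kappa_{ji}\in\{\pm1\}$ be the position of $j$ minus that of $i$. For its other neighbours, let $\kappa_{ij}:=1$.

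Given $\sigma,\gamma>0$, the dynamics are as follows.

- A core agent with word $w$ has $y_i=-\sigma^{-1}b_w\sum_j\kappa_{ij}z_{ij}$.
- The tip $t$ at the leaf $i=(\pm,\ell)$ has $y_t=\sigma^{-1}a_t\,b_{\ell0}\,z_{ti}$. It is either *active*, with $a_t=-\gamma$, or *damping*, with $a_t=1/2$.
- Idle agents have zero output.

The network is denoted by $\Sigma(A,B)$, where $A$ and $B$ are the sets of $\ell\in\{0,1\}^{r-1}$ with an active tip at $(-,\ell)$ and at $(+,\ell)$, respectively. *Path $\ell$* joins these two tips and includes them. *Band $\ell$* is the set of $\omega\ge0$ with $|\omega^2-\lambda_\ell|\le\eta^{2r}$. The parameter $\eta$ is always chosen last, and constants in $O(\eta)$ may depend on all other parameters.

Observe that
$$b_w(\mathrm j\omega)=\frac1{1+\mathrm j\xi_w(\omega)},\qquad\xi_w(\omega):=\frac{\omega^2-\lambda_w}{\eta^{2|w|+1}\omega}.\tag{3}$$
In band $\ell$, a prefix $w$ of $\ell$ has $|\omega^2-\lambda_w|\le2\eta^{2|w|+2}$. Every other core word has $|\omega^2-\lambda_w|\ge\eta^{2|w|}/2$. Hence the bands are disjoint, and the following hold uniformly in $\omega$.

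- **(P1)** In band $\ell$, core agents on path $\ell$ have $b_w=1+O(\eta)$, and other core agents have $b_w=O(\eta)$.
- **(P2)** Outside band $\ell$, $b_{\ell0}=O(\eta)$.

Test vectors are built from one profile along a path. For $0\le\rho<\sigma/3$, define $\phi>0$ by $2\sinh\phi=\sigma-3\rho$. At position $p$, set
$$\hat y_p:=\begin{cases}\cosh(\phi p),&p\text{ even},\\-\sinh(\phi p),&p\text{ odd}.\end{cases}$$
At both tips, set $\hat y_{\rm tip}:=-\sinh(\phi(r+1))=\hat y_{r+1}=-\hat y_{-r-1}$. All these values are non-zero, and $\hat y_{p+1}-\hat y_{p-1}=-2\sinh\phi\;\hat y_p$. With $\hat y$ extended by zero off the path, every core agent on the path therefore satisfies
$$-\sum_j\kappa_{ij}\hat y_j=(\sigma-3\rho)\hat y_i .\tag{4}$$

At the centre of its band, an active tip maps $\hat y_{\pm r}$ to $\hat y_{\rm tip}$ when $\gamma$ equals
$$\gamma_\rho:=\sigma\,\frac{\sinh(\phi(r+1))}{\cosh(\phi r)}=\sigma\big(\tanh(\phi r)\cosh\phi+\sinh\phi\big).$$
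Since $\tanh(\phi r)\le r\tanh\phi$, it follows that $\gamma_\rho\le\sigma(\sigma-3\rho)(r+1)/2$. As $(r+1)(2r+5)\le2(r+2)^2$,
$$\sigma(\sigma-3\rho)(r+2)^2\le1\quad\Longrightarrow\quad\gamma_\rho\le\frac1{2r+5}.\tag{5}$$

**Lemma 3.** *Suppose $\sigma>3\delta_*>0$ and $0<\gamma\le1/(2r+5)$. For all sufficiently small $\eta$:*

*i) if $A\cap B=\emptyset$, then $\Sigma(A,B)$ is nominally stable and $F^{\delta_*}\succ0$;*

*ii) if $\gamma<\gamma_0$, then $\Sigma(A,B)$ is nominally stable for all $A$ and $B$.*

*Proof.* See Appendix. ∎

A network is called *elementary* if it is a nominally stable tree of maximum degree at most three, with stable, strictly proper agents of order at most two. Given a certificate for $\Sigma(A,B)$, a word $w$ is called *unseen* if no crossing term involves an edge below $(+,w)$. At most $k_\times$ words of any one length are seen.

**Theorem 1.** *Let $n\ge64$ be a power of four, and let $0<\delta<\delta_*$ satisfy*
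$$\delta_*^2-\delta^2\le(3\log_2n)^{-2}.$$
*There is an elementary network with $n$ agents and $F^{\delta_*}\succ0$, with an edge at which every certificate for $F^\delta$ satisfies*
$$q_\times+4k_\times\ge n/4 .$$
*Moreover, every neighbourhood certificate for $F^\delta$ has order at least $n/8$.*

*Proof.* Since $9\delta_*(\delta_*-\delta)<(r+2)^{-2}$, there exists $\sigma>3\delta_*$ for which the premise of (5) holds with $\rho=\delta$. Take $\gamma:=\gamma_\delta$. Let $A$ consist of the words ending in $0$, and $B$ of those ending in $1$. By Lemma 3, $\Sigma(A,B)$ is elementary and $F^{\delta_*}\succ0$ for small $\eta$.

For each $\ell$, place the profile with $\rho=\delta$ on path $\ell$. Define
$$z^\ell_{ij}:=\begin{cases}\hat y_j-\delta\kappa_{ij}\hat y_i,&i\text{ core},\\\hat y_j,&\text{otherwise}.\end{cases}$$
This real vector does not depend on $\eta$. By (4), $-\sum_j\kappa_{ij}z^\ell_{ij}=\sigma\hat y_i$ at the core agents of the path. By (P1) and (P2), the outputs $H_i(\mathrm j\omega_\ell)z_i^\ell$ thus equal $\hat y_i+O(\eta)$, except at the damping tip of path $\ell$.

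Let $f_\pm$ be the values of $F_\pm^\delta[z^\ell]$ with each output $y_i$ replaced by $\hat y_i$. By symmetry, they do not depend on $\ell$. The three links into a core agent $i$ contribute $3\delta^2\hat y_i^2$ to $f_-+f_+$, which cancels the contribution of its output. Hence
$$f_-+f_+=-2\delta^2\hat y_{\rm tip}^2<0 .$$

Now take any certificate, with $\Lambda$ as in Lemma 2. Assume $q_\times<n/4$, and note that $\deg\Lambda\le q_\times+4\le n$. Let $w$ be an unseen word of length $r-2$. The vectors $z^{w0}$ and $z^{w1}$ agree on the support of $\Lambda$, so they define the same rational function
$$x(s):=\Lambda(s)[z^{w0}]=\Lambda(s)[z^{w1}].$$
Since $w0\in A$ and $w1\in B$, Lemma 2 gives
$$x(\mathrm j\omega_{w0})\ge-f_--O(\eta),\qquad x(\mathrm j\omega_{w1})\le f_++O(\eta).$$
For small $\eta$, the function $x$ therefore changes by at least $\delta^2\hat y_{\rm tip}^2$ between two frequencies at distance at most $\eta^{2r-2}$.

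On the other hand, $0\preceq\Theta_+\preceq F^\delta$, and each filter in (3) has modulus at most one. So $x$ has a bound on the imaginary axis that is independent of $\eta$ and of the certificate. If $x$ had no pole within $\eta^{2r-3}$ of $\mathrm j\omega_{w0}$, Lemma 1 would limit the change to $O(\eta)$. Such a pole must therefore exist once $\eta$ is below a threshold, which does not depend on the certificate.

The poles of $F_c^\delta$ have real part $\pm\eta/2$, so for small $\eta$ this pole belongs to $\Theta_\times$. It lies on neither axis, and so its reflections give four distinct poles. For different words of length $r-2$, the frequencies $\omega_{w0}$ are at least $\eta^{2r-4}/6$ apart. Different unseen words thus give different poles.

There are $2^{r-2}=n/16$ words of this length. It follows that either $q_\times\ge n/4$, or $q_\times$ is at least four times the number of unseen words. In both cases $q_\times+4k_\times\ge n/4$.

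In a neighbourhood certificate, only the terms of $c$ and $o$ can cross, and every word is unseen. Then $q_\times\ge n/4$, and one of the two terms has degree at least $n/8$. ∎

Let $q(\delta_*,\delta)$ be the least integer $q$ such that every elementary network with $F^{\delta_*}\succ0$ has a neighbourhood certificate for $F^\delta$ of order at most $q$.

**Corollary 1.** *If $0<\delta<\delta_*\le1$ and $\Gamma:=(\delta_*^2-\delta^2)^{-1/2}\ge18$, then*
$$\Gamma/3-5\le\log_2q(\delta_*,\delta)\le4.5\,\Gamma+7 .$$

*Proof.* Apply Theorem 1 with $\log_2n$ the largest even integer not exceeding $\Gamma/3$. This gives the lower bound. In Proposition 1, $d=3$ and $\nu=2$ give $V\le3\cdot2^{2K-2}-2$, and hence order at most $72\cdot2^{2K-2}$. Finally, $2K-2<\sqrt2\,\pi\Gamma<4.5\,\Gamma$. ∎

As in [1], the multiplier in Theorem 1 is given. To allow it to be chosen together with the certificate, the approximate test vectors are replaced by exact trajectories.

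**Lemma 4.** *Let $\delta>0$ and $\gamma=\gamma_0/(1+\delta/2)$. For all sufficiently small $\eta$, all $A$ and $B$, and every core word $w$, there are vectors $z^\ell$, one for each $\ell\in\{0,1\}^{r-1}$ with prefix $w$, such that:*

*i) they agree on all edges not below $(\pm,w)$, and they are non-zero on $\mathcal I_0$;*

*ii) for $z=z^\ell$ at frequency $\omega_\ell$, each agent $i$ other than a damping tip of path $\ell$ has $u_{ji}=\Delta_iy_i$ for all $j\in\mathcal N_i$, with some complex $|\Delta_i|\le\delta$.*

*Proof.* See Appendix. ∎

**Theorem 2.** *Let $n\ge64$ be a power of four, $\delta_*:=1/(4\log_2n)$, and $\delta>0$. There is an elementary network with $n$ agents and $F^{\delta_*}\succ0$, with an edge $\{c,o\}$ such that, for all $\delta$-valid multipliers, every certificate for the corresponding $F$ satisfies*
$$k_\times\,(q_\times+\deg\Phi_c+5)\ge n/16 .$$
*For a neighbourhood certificate of order $q$, one has $2q+\deg\Phi_c+5\ge n/8$.*

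*Proof.* Take $\sigma:=1/(r+2)$ and $\gamma:=\gamma_0/(1+\delta/2)$, with $A$ and $B$ as in the proof of Theorem 1. By (5), Lemma 3 applies. Fix $\eta$ small enough for Lemmas 3 and 4.

Let $w$ be unseen. There are $J:=2^{r-1-|w|}$ vectors $z^\ell$ in Lemma 4. They agree on the support of $\Lambda$, so they define one real rational function $x(\omega):=\Lambda(\mathrm j\omega)[z^\ell]$. Its degree is at most $q_\times+\deg\Phi_c+4$.

By $\delta$-validity, $F_-(\mathrm j\omega_\ell)[z^\ell]\le0$ for $\ell\in A$, and $F_+(\mathrm j\omega_{\ell'})[z^{\ell'}]\le0$ for $\ell'\in B$. Lemma 2 then gives
$$x(\omega_\ell)-x(\omega_{\ell'})\ge(W_-+W_\times)[z^\ell]+W_+[z^{\ell'}].$$
Let $z\neq0$ equal $z^\ell$ on $\mathcal I_-$ and $z^{\ell'}$ elsewhere. The support of each $W_a$ lies in that of $\Theta_a$, and $w$ is unseen. So the right side equals $\sum_aW_a[z]>0$.

Some constant therefore strictly separates the values of $x$ on $A$ from those on $B$. In order of increasing frequency, the $J$ words alternate between $A$ and $B$. So $x$ crosses that constant at least $J-1$ times, and
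$$q_\times+\deg\Phi_c+5\ge J .\tag{6}$$

For a neighbourhood certificate, the empty word is unseen, so $J=n/8$, while $q_\times\le2q$. In general, $k_\times\ge1$ because $F\succ0$, and the claim is immediate if $k_\times\ge n/8$. Otherwise, choose $h\le r-1$ with $k_\times<2^h\le2k_\times$. Some word of length $h$ is unseen, and (6) holds with $J\ge n/(16k_\times)$. ∎

The margin in Theorem 2 is best possible up to a constant factor. Indeed, Proposition 1 with $\delta=\delta_*/2$ gives elementary networks a neighbourhood certificate of order $2^{O(1/\delta_*)}$ for $\delta_*\le1$. This is $n^{o(1)}$ whenever $\delta_*\log n\to\infty$.

The same networks limit methods that do not use rational forms. In a *two-sided test*, each side of the edge $\{c,o\}$ examines its own model data and a shared bit string. The network is accepted if both sides approve some string. The string could encode multipliers, values on a frequency grid, or all the messages of an iterative solver.

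**Corollary 2.** *Let $n$, $\delta_*$, and $\delta$ be as in Theorem 2, and consider elementary networks on the tree constructed above. Suppose a two-sided test accepts all those with $F^{\delta_*}\succ0$, and accepts none that can be destabilized by linear time-invariant links with $\|\Delta_{ji}\|\le\delta$. Then it uses at least $2^{n/8}$ different strings.*

*Proof.* With the parameters of Theorem 2, every $\Sigma(A,B)$ is elementary by Lemma 3. If $\ell\in A\cap B$, then Lemma 4 gives a non-zero solution of the loop equations at $\mathrm j\omega_\ell$, with link values $1+\Delta_i$. Interpolating these by admissible links gives a closed-loop pole at $\mathrm j\omega_\ell$. So $\Sigma(A,B)$ is not accepted.

Each of the $2^{n/8}$ networks $\Sigma(A,A^{\rm c})$ is accepted. If $A_1\ne A_2$ shared a string, then $\Sigma(A_1,A_2^{\rm c})$ and $\Sigma(A_2,A_1^{\rm c})$ would be accepted too. At least one of these has intersecting sets, which is a contradiction. ∎

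## V. Conclusions

For elementary networks and the uniform gain-bound multiplier, neighbourhood conditions of large order $q$ lose $\Theta(1/\log^2q)$ in squared margin in the worst case. Better selections in [1, Lem. 3] can therefore approach the monolithic IQC, but only at exponential cost. For margins of order $1/\log n$, retuning the multipliers does not avoid this cost.

The examples use lightly damped, heterogeneous agents, and no lower bound is claimed for identical agents. Theorem 2 does not cover multipliers that are valid only for static links. The exact constant in the exponent remains open, as does an analogue of Proposition 1 for graphs with cycles that admit a neighbourhood certificate.

## Appendix

***Proof of Lemma 1.*** Write $x(\mathrm j(\omega_0+ht))=f(t)/g(t)$, where $g(t)=\prod_k(1-t/t_k)$ with every $|t_k|\ge1$, and both polynomials have degree at most $n$. On $[-\frac12,\frac12]$, one has $2^{-n}\le|g|\le2^n$ and $|f|\le2^nC$. Differentiation is a bounded map on polynomials of degree at most $n$. So $(f/g)'$ is bounded on this interval in terms of $n$ and $C$ only. ∎

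***Proof of Lemma 3.*** Multiply all tip gains by $\alpha\in[0,1]$. By (3), each filter value $b$ lies on the circle $\operatorname{Re}b=|b|^2$. By (P1) and (P2), at every frequency the filter values are within $O(\eta)$ of a *limit configuration* of one of two types.

- (a) All tips have $b=0$, and the core values are arbitrary points of the circle.
- (b) On one path, the core agents have $b=1$, and the two tips share a value $\beta$ on the circle. All other values are zero.

These configurations, together with $\alpha$, form a compact set that does not depend on $\eta$.

*Positivity in the limit.* Consider a configuration of type (a), or of type (b) with at most one active tip on the path. For core $i$, let
$$e_i:=-\sigma y_i-\sum_j\kappa_{ij}u_{ij},$$
so that $3\sum_j|u_{ij}|^2\ge|\sigma y_i+e_i|^2$. With $v_i:=-\sum_j\kappa_{ij}z_{ij}$, one has $\sigma y_i=bv_i$ and
$$e_i=(1-b)v_i+\sum_j\kappa_{ij}y_j .$$
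The circle condition gives $\operatorname{Re}\bar y_i(1-b)v_i=0$. By skew-symmetry of $\kappa$ on the core, $\sum_i\operatorname{Re}\bar y_ie_i=\sum_t\operatorname{Re}\bar y_{i(t)}y_t$, where $i(t)$ is the leaf carrying tip $t$. Therefore
$$3F^{\delta_*}[z]\ge(\sigma^2-9\delta_*^2)\sum_{i\text{ core}}|y_i|^2+\sum_{i\text{ core}}|e_i|^2+\sum_t\tau_t ,\tag{7}$$
where, with $i=i(t)$,
$$\tau_t:=2\sigma\operatorname{Re}\bar y_iy_t+3|u_{ti}|^2-3\delta_*^2|y_t|^2 .$$

For a tip with filter value $b$, write $\sigma y_t=g(y_i+u_{ti})$, where $g:=\alpha a_tb$ and $|g|\le1/2$. Use the bounds
$$2|g\,y_iu_{ti}|\le|gy_i|^2+|u_{ti}|^2,\qquad3\delta_*^2|y_t|^2\le\tfrac23|g|^2(|y_i|^2+|u_{ti}|^2).$$
They give
$$\tau_t\ge2(\operatorname{Re}g-|g|^2)|y_i|^2\ge2\alpha|b|^2a_t(1-a_t)|y_i|^2 .$$
So $\tau_t$ can be negative only for an active tip on the path in type (b).

Suppose that tip is on the negative side; the other case is symmetric. Index the path by position. At the $r$ odd positions, $e_p=y_{p+1}-y_{p-1}$, whence $\sum_i|e_i|^2\ge|y_r-y_{-r}|^2/r$. Since $\alpha|\beta|^2\le1$, the last two sums in (7) total at least
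$$\alpha|\beta|^2\Big(\frac{|y_r-y_{-r}|^2}r+\frac{|y_r|^2}2-2\gamma(1+\gamma)|y_{-r}|^2\Big).$$
By Cauchy–Schwarz, the first two terms in brackets sum to at least $|y_{-r}|^2/(r+2)$. Also, $\gamma\le1/(2r+5)$ implies $2\gamma(1+\gamma)\le1/(r+2)$. The expression is thus non-negative.

It follows that $F^{\delta_*}[z]\ge0$, with equality only if all core outputs vanish. In that case $\delta_*|y_t|\le|u_{ti}|/6$ at each tip, so equality forces $u=0$. Then $y=0$ and $z=0$. Hence $F^{\delta_*}\succ0$ in these configurations. In particular $M$ is non-singular, because $F^{\delta_*}\preceq M^*M$.

*Two active tips.* Suppose $\gamma<\gamma_0$, and consider type (b) with both tips active. If $Mz=0$, then the outputs vanish off the path. On the path they satisfy $y_{p+1}-y_{p-1}=-\sigma y_p$ for $|p|\le r$, where
$$y_{r+1}:=gy_r,\qquad y_{-r-1}:=-gy_{-r},\qquad g:=-\alpha\gamma\beta/\sigma .$$
So $y=c_1\hat y+c_2\check y$, where $\hat y$ is the profile with $\rho=0$, and $\check y$ is obtained from it by interchanging $\cosh$ and $\sinh$. The end conditions become
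$$c_1\big(\sinh(\phi(r+1))+g\cosh(\phi r)\big)=0,\qquad c_2\big(\cosh(\phi(r+1))+g\sinh(\phi r)\big)=0 .$$
However,
$$|g|<\frac{\sinh(\phi(r+1))}{\cosh(\phi r)}<\frac{\cosh(\phi(r+1))}{\sinh(\phi r)} .$$
So $c_1=c_2=0$, and $M$ is again non-singular.

*Small $\eta$.* By compactness and continuity, the following hold for small $\eta$, all $\alpha\in[0,1]$, and all $\omega\in[0,\infty]$. In case i), $F^{\delta_*}(\mathrm j\omega)\succ0$. In both cases, $\det M(\mathrm j\omega)\ne0$.

Since $M$ is stable, the argument principle shows that the number of right half-plane zeros of $\det M$ does not depend on $\alpha$. Let $\alpha=0$, $\operatorname{Re}s>0$, and $M(s)z=0$. Then the tip outputs vanish, and skew-symmetry gives
$$\sum_{i\text{ core}}\operatorname{Re}\big(1/b_{w(i)}(s)\big)\,|y_i|^2=0 ,$$
where $w(i)$ is the word of $i$. Every coefficient is positive, so $y=0$ and $z=0$. There are thus no such zeros, and nominal stability follows at $\alpha=1$. ∎

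***Proof of Lemma 4.*** On path $\ell$, let $\hat y$ be the profile with $\rho=0$. Extend it away from the root as follows. For an agent $i$ off the path, with parent $k$, set
$$\hat y_i:=H_{ik}(\mathrm j\tilde\omega)\,\hat y_k .$$
Here $H_{ik}$ is the entry of $H_i$ that acts on $z_{ik}$. The frequency $\tilde\omega$ is $\omega_\ell$ if $i$ is below $(\pm,w)$, and $\omega_w$ otherwise. Let $z_{ij}^\ell:=\hat y_j$. Then i) holds by construction.

Consider a non-idle agent that is off the path and not below $(\pm,w)$. Its filter is $b_v$, for a word $v$ that differs from $w$ in a position common to both. Thus
$$|\lambda_w-\lambda_v|\ge\eta^{2|w|}/2,\qquad|\lambda_\ell-\lambda_w|\le2\eta^{2|w|+2}.$$
By (3), $\xi_v(\omega_\ell)/\xi_v(\omega_w)=1+O(\eta^2)$, and so $b_v(\mathrm j\omega_\ell)/b_v(\mathrm j\omega_w)=1+O(\eta^2)$. With (P1) and (P2), every agent off the path therefore has
$$\hat y_i=(1+O(\eta))\,H_{ik}(\mathrm j\omega_\ell)\,\hat y_k=O(\eta)\,\hat y_k .$$

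Now evaluate $y_i=H_i(\mathrm j\omega_\ell)z_i^\ell$.

- Off the path, any inputs from children are $O(\eta^2)$ times the input from the parent. So $y_i=(1+O(\eta))\hat y_i$.
- For a core agent on the path, the same estimate follows from (4), (P1), and $\hat y_i\ne0$.
- For an active tip on the path, $y_i=\hat y_i/(1+\delta/2)$ exactly.

Since $u_{ji}=\hat y_i-y_i$ for all $j\in\mathcal N_i$, statement ii) holds for small $\eta$. There are finitely many choices of $A$, $B$, $w$, and $\ell$, so one threshold serves for all of them. ∎
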